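Claude

*Autonomous unpublished manuscript*

ON THE NUMBER OF SAMPLED CUTS NEEDED TO SOLVE TWO-STAGE LINEAR PROGRAMS UNDER UNCERTAINTY

## 1. Introduction

We consider the minimization of $F(x)=EC(b,x)$, where

$$C(b,x)=c'x+\min\{f'y : By=b-Ax,\ y\ge 0\} \tag{1}$$

and $b$ is a random vector. The first-stage decision $x$ ranges over a compact convex set $K\subset\mathbb R^n$, on which $F$ is finite and attains its minimum $F^*$.

Dantzig and Madansky [6] showed that the expected second-stage prices determine a support plane, or cut, of $F$, and based their iterative procedures on these cuts. They closed by asking what happens when the expectations are estimated by sampling at each trial point. We study the quantitative form of this question: how many second-stage programs must be solved by the best procedure that works from sampled cuts?

A *sample at $x$* consists of drawing a fresh $b$, finding prices $\pi$ with $\pi'B\le f'$, and reporting the affine function $z\mapsto c'z+\pi'(b-Az)$. Its slope is $g=c-A'\pi$. The prices have *tolerance* $\omega$ if $\pi'(b-Ax)$ is within $\omega$ of its maximum, and are *exact* if $\omega=0$. A positive tolerance arises when second-stage programs are stopped early [17]. By duality, the mean $\bar g(x)$ of $g$ satisfies

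$$\bar g(x)'(z-x)\le F(z)-F(x)+\omega,\qquad z\in K. \tag{2}$$

We assume that $K$ has Euclidean diameter at most $R$ and that $F-F^*\le V$ on $K$. We also assume that, at every $x$, the covariance matrix of $g$ has trace at most $\sigma^2$ and largest eigenvalue at most $\rho^2$. Without loss, $\rho\le\sigma\le\rho\sqrt n$. No higher moments are needed. For a required accuracy $\varepsilon$, put

$$s=\sigma R/\varepsilon,\qquad r=\rho R/\varepsilon,\qquad \ell=\log(3+4V/\varepsilon). \tag{3}$$

A *procedure* knows $K$ and these constants, and learns about the program only from the reported cuts. It may be randomized and may sample adaptively anywhere in $K$. It must return $\hat x\in K$ with $EF(\hat x)-F^*\le\varepsilon$. Let $N_0$ be the least worst-case expected number of samples when prices are exact, and $N_1\ge N_0$ the same number when they have tolerance $\varepsilon/2$.

Sampled cuts have been studied extensively; see [3], [5], [7]. Two kinds of bound are available for comparison. Stochastic approximation [13], [14] needs $O(s^2+L^2R^2/\varepsilon^2)$ samples, where $L$ bounds $|\bar g|$. But $L$ can be far larger than $\sigma$. Heavy penalties in a deterministic part of the second stage increase only $L$, while variance reduction decreases only $\sigma$. Cutting-plane methods with estimated cuts [11], [16] depend on $L$ only logarithmically. Apart from logarithms, they need $n+ns^2$ samples, or $n+nr^2$ under a tail bound in every direction [11]. Marsden, O'Carroll, Sidford, and Zhang [11] leave open whether $n+s^2$ always suffices, that is, whether the cost of the deterministic problem and the cost of the noise simply add.

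Our main upper bound, proved in section 3, is

$$N_0\le N_1=O\big(s^2+n(1+r)\ell\big). \tag{4}$$

It contains both cutting-plane bounds. Its leading term as $\varepsilon\to0$ involves neither the dimension nor the steepness of $F$, and is optimal up to an absolute constant.

The term $nr$ reflects a real interaction between dimension and noise. In section 2 we show that, if $r$ exceeds an absolute constant and $V\ge r\varepsilon$, then

$$N_1=\Omega\Big(s^2+\frac{n\min(r,s^{1/2})}{\log n}\Big),\qquad N_0=\Omega\Big(s^2+\frac{n\min(r^{1/2},s^{2/7})}{\log n}\Big). \tag{5}$$

Under these conditions (4) is therefore sharp up to logarithms for prices of tolerance $\varepsilon/2$ whenever $s\ge r^2$. Moreover, the answer to the question of [11] is negative, even for exact prices. All implied constants in this paper are absolute.

## 2. Necessary sample sizes

By rescaling $x$ and the costs, one sees that $N_0$ and $N_1$ depend only on $n$, $r$, $s$, and $V/\varepsilon$. In this section $r$ exceeds a sufficiently large absolute constant and $V\ge r\varepsilon$.

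The term $s^2$ is classical [1], [14]. We check that it arises within our class of programs.

LEMMA 1. *$N_0=\Omega(s^2)$.*

PROOF. Let $k=\lfloor s^2/r^2\rfloor$, let $K=[-1,1]^k\times\{0\}$, and scale so that $R=2\sqrt k$. Take

$$C(b,x)=\rho\sum_{l\le k}|b_l-x_l|.$$

Here the $b_l=\pm2$ are independent with means $2\chi\theta_l$, the signs $\theta_l$ are unknown, and $\chi=100\varepsilon/(\rho k)\le300/s$. The covariance bounds hold, and $F-F^*\le200\varepsilon$.

Each coordinate with $\theta_l\hat x_l\le0$ costs at least $100\varepsilon/k$. A procedure with expected sample size $N$, stopped after $10N$ samples, therefore misjudges an expected fraction at most $0.11$ of the signs. Changing one sign changes the law of a sample by $O(\chi^2)$ in relative entropy. Pinsker's inequality gives $N\chi^2=\Omega(1)$. ∎

For the other term we construct a program whose good decisions lie in a narrow valley. Progress requires $J$ successive moves along the valley, and the noise forces the procedure to locate the valley again after each move. The combination of a steep barrier with a chain of affine functions is adapted from the memory lower bounds of [12].

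Fix an integer $J\ge1$, let $\varepsilon=1/32$, and let $\omega$ be $0$ or $\varepsilon/2$. Put

$$\delta=\omega+\frac1{4J},\qquad \gamma=\frac2\delta,\qquad k=\Big\lceil\frac{32J^2}{\delta}\Big\rceil,\qquad d=n-k,\qquad M=\gamma J\sqrt d. \tag{6}$$

Suppose that $k\le n/2$. Write $x=(u,w)$ and let

$$K=\Big\{(u,w): u\in[0,1]^k,\ \sum_l u_l\le J,\ w\in[-d^{-1/2},d^{-1/2}]^d\Big\}. \tag{7}$$

Let $Y$ be a $d\times k$ matrix of independent fair signs, with rows $Y_i'$. Independently, choose $\theta_1,\dots,\theta_J$ uniformly and with replacement from $\{1,\dots,k\}$. These choices fix the program and are unknown to the procedure. Define the *walls* and the *links* to be the affine functions

$$\pm(Mw_i-\gamma Y_i'u)-1\quad(i\le d),\qquad\qquad -u_{\theta_j}-\frac j{4J}\quad(j\le J). \tag{8}$$

Let $F_j$ be the maximum of the walls and the first $j$ links. Let the $b_{lh}=\pm2$ be independent and equally likely, and take

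$$C(b,x)=F_J(x)+\gamma\sum_{l\le k}\sum_{h\le J}\big(|b_{lh}-u_l|-2\big). \tag{9}$$

Up to a known constant, this has the form (1), with fixed matrices and a second stage that is always feasible. On $K$ it equals $F_J(x)+\xi'u$, where the $\xi_l/\gamma$ are independent sums of $J$ fair signs. Hence $F=F_J$.

The walls give $F\ge-1$. Equality holds when $u$ is the indicator of $\{\theta_1,\dots,\theta_J\}$ and $w=\gamma Yu/M$. Thus $F^*=-1$.

We next specify the prices. Let $j(x)$ be the first $j$ with $u_{\theta_j}<\delta$, or $J$ if there is none. The sample at $x$ reports $\xi'u$ plus a wall or link attaining $F_{j(x)}(x)$, with ties broken in a fixed order. This corresponds to feasible prices. If $j=j(x)<J$, then link $j$ exceeds $-\omega-(j+1)/(4J)$, whereas every later link is at most $-(j+1)/(4J)$. So the prices have tolerance $\omega$.

The covariance of the slope is $\gamma^2J$ times the identity on the $u$ coordinates and zero elsewhere. The squared diameter of $K$ is at most $2J+4$, and $F-F^*\le2\gamma J$. This program therefore has parameters

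$$r=O(J/\delta),\qquad s=O(J^2/\delta^{3/2}),\qquad V/\varepsilon=O(J/\delta). \tag{10}$$

Say that $x\in K$ *passes* $j$ if

$$\max_i|Mw_i-\gamma Y_i'u|\le1,\qquad u_{\theta_1}\ge\delta,\ \dots,\ u_{\theta_j}\ge\delta. \tag{11}$$

Every $x$ with $F(x)\le-3/4$ passes $J$. If $x$ does not pass $j$, then either a wall is positive, and so exceeds all links, or $j(x)\le j$. In both cases the report at $x$ does not depend on $\theta_{j+1},\dots,\theta_J$.

Let $T_j$ be the index of the first trial point that passes $j$, with $T_0=1$. Put $t=\lfloor n/(100\log n)\rfloor$.

LEMMA 2. *If $n$ is sufficiently large, then for every procedure and every $0\le j<J$,*

$$P(T_j\le Jt,\ T_{j+1}\le T_j+t)\le1/4. \tag{12}$$

PROOF. Suppose otherwise. We shall recover more of $Y$ than the samples can reveal.

Run the procedure until it names a point passing $j$. This initial run uses only $\theta_1,\dots,\theta_j$ among the indices. Abandon the experiment if no such point occurs among the first $Jt$.

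Independently choose uniform indices $\zeta_1,\dots,\zeta_J$ from $\{1,\dots,k\}$. For each $a\le J$, continue the same initial run for $t$ more samples, using fresh noise and a chain that ends at link $j+1$, with $\theta_{j+1}=\zeta_a$. Until it passes $j+1$, each continuation is distributed as the actual run. With probability greater than $1/4$, therefore, one of its $t+1$ trial points passes $j+1$. Denote the first such point by $(u^a,w^a)$.

Call $a$ *good* if this point exists and

$$\sum_{e\ne a}u^a_{\zeta_e}\le\delta/4. \tag{13}$$

Continuation $a$ is independent of the $\zeta_e$ with $e\ne a$, and $\sum_lu^a_l\le J$. By Markov's inequality, the probability that the point exists and violates (13) is at most $4J^2/(k\delta)\le1/8$. The number $G$ of good indices thus satisfies $EG\ge J/8$. Since $u^a_{\zeta_a}\ge\delta$, the good indices have distinct values $\zeta_a$.

Let $Z=\{\zeta_1,\dots,\zeta_J\}$. For good $a$, (11) and (13) give

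$$\Big|Mw^a_i-\gamma\sum_{l\notin Z}Y_{il}u^a_l-\gamma Y_{i\zeta_a}u^a_{\zeta_a}\Big|\le1+\frac{\gamma\delta}4=\frac32. \tag{14}$$

As $\gamma u^a_{\zeta_a}\ge2$, the point $(u^a,w^a)$ and the columns of $Y$ outside $Z$ determine the whole column $\zeta_a$.

Now condition on the procedure's own randomness, on $\theta_1,\dots,\theta_j$, on all the $\zeta_a$, and on the columns outside $Z$. The remaining submatrix $Y_Z$ consists of $d|Z|$ independent fair signs.

Record the experiment in at most $2Jt$ steps. At each step, record the name of the reported wall or link together with the reported slope, or else a symbol marking the end of the initial run. The conditioning and the earlier records determine the next trial point. A name or symbol carries at most $\log(3n)$ units of information.

Given the name, a slope depends on $Y_Z$ only if it belongs to a wall, and then only through its coordinates in $Z$. After division by $\gamma$, each such coordinate has the law $P_\pm$ of $\pm1$ plus a sum of $J$ fair signs. Let $Q$ be the law of a sum of $J+1$ fair signs. Then $P_\pm(v)/Q(v)=1\pm v/(J+1)$. The relative entropy of $P_\pm$ from $Q$ is therefore at most

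$$\sum_vQ(v)\frac{v^2}{(J+1)^2}=\frac1{J+1}. \tag{15}$$

The noise coordinates are independent and $|Z|\le J$. So a slope adds at most one unit of information about $Y_Z$, whatever the earlier records were.

Finally, reveal for each $a$ either that it is not good or the position of $(u^a,w^a)$ in its continuation. This adds at most $J\log(t+2)$ units. By (14), the entropy of $Y_Z$ has now fallen by at least $d(\log2)EG$. Hence

$$\frac{Jd\log2}8\le2Jt\,[\log(3n)+1]+J\log(t+2). \tag{16}$$

The left member exceeds $0.04Jn$, while the right member is $(0.02+o(1))Jn$. This is a contradiction. ∎

THEOREM 1. *If $r$ exceeds an absolute constant and $V\ge r\varepsilon$, then both bounds in (5) hold.*

PROOF. If $s>n/2$, lemma 1 suffices. Otherwise $n\ge2r$ is large.

Count the output as one further trial point. It passes $J$ with probability at least $7/8$, by Markov's inequality. If $T_J\le Jt/2$, at least $J/2$ of the events in (12) occur, and by lemma 2 this has probability at most $1/2$. With probability at least $3/8$, therefore, the procedure takes at least $Jt/2-1$ samples. For some fixed $Y$ and $\theta$, its expected sample size is $\Omega(Jn/\log n)$.

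For $\omega=\varepsilon/2$ we have $\delta\ge1/64$. By (10), we may take $J$ to be the integer part of a small constant times $\min(r,s^{1/2})$. For $\omega=0$ we have $\delta=1/(4J)$, and may do the same with $\min(r^{1/2},s^{2/7})$. In both cases $k\le s\le n/2$, as required. Combining this with lemma 1 proves the theorem. ∎

The bound for exact prices persists when trial points may lie anywhere in $\mathbb R^n$, as in [11]. Let $x^0$ have all $u_l=J/(2k)$ and $w=0$, and let $\mu$ be the gauge of $K-x^0$. Include in each maximum $F_j$ the known function

$$-1+\Lambda\big[\mu(x-x^0)-1+(64\gamma J)^{-1}\big]_+,$$

and keep the noise $\xi'u$. For a sufficiently large $\Lambda$, polynomial in $n$, this function dominates outside $K$, so samples there reveal nothing. The minimum rises by at most $1/32$, and one name is added to the record. The same proof applies, with $3/4$ and $1/4$ in place of $7/8$ and $3/8$.

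## 3. A computational procedure

The procedure keeps a log-concave distribution on $K$ and samples at its mean. It changes this distribution in two ways. Usually it makes a small linear tilt, based on a single sample. Occasionally it estimates a slope from about $r$ samples and applies a softened cut.

The cuts come from the method of centers of gravity [9], [15]. The tilts come from exponential weighting with a Gaussian prior, which is a form of gradient descent [8]. Our contribution is the way they are combined. A cut is estimated only to accuracy about $\varepsilon\sqrt r$. Cuts of this accuracy remove the steepness of $F$, after which about $n\ell r+s^2$ tilts reach accuracy $\varepsilon$.

Fix $\kappa=10^4$ and put

$$q=\lceil1+r\rceil,\qquad D=n\ell+s^2/q,\qquad \beta=D/R^2,$$

$$\tau=\kappa\varepsilon\sqrt q,\qquad \eta=\frac{\varepsilon}{\kappa\tau^2},\qquad p=\eta\varepsilon=\frac1{\kappa^3q},\qquad T=\lceil10D/p\rceil. \tag{17}$$

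These choices give

$$\sigma^2/\beta\le\tau^2/\kappa^2,\qquad \rho R/\sqrt q\le\tau/\kappa,\qquad \eta^2\tau^2=p/\kappa. \tag{18}$$

Start with $\Phi(z)=\beta|z-z_0|^2/2$, for any $z_0\in K$. At each iteration let $x$ and $\Sigma$ be the mean and covariance of the density proportional to $e^{-\Phi}$ on $K$. Volume is taken in the affine hull of $K$. Write $\|v\|=(v'\Sigma v)^{1/2}$, and do one of the following.

(a) With probability $p$, make a *cut*. Average $q$ sampled slopes at $x$ to obtain $\hat g$, and add $[\hat g'(z-x)]_+/\tau$ to $\Phi(z)$.

(b) Otherwise attempt a *tilt*. Draw two independent slopes $g^0$ and $g$ at $x$. If $\|g^0\|\le\tau$, *accept* $x$ and add $\eta g'(z-x)$ to $\Phi(z)$. If not, leave $\Phi$ unchanged.

Stop when $T$ points have been accepted, and return their average $\hat x$.

The function $\Phi(z)-\beta|z|^2/2$ remains convex throughout. We need three standard consequences of this.

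LEMMA 3. *Let $X=v'(z-x)$, where $z$ has the current density. Then*

(i) *$\log Ee^X\le|v|^2/\beta$ and $\|v\|^2\le|v|^2/\beta$;*

(ii) *$\log Ee^X\le6\|v\|^2$ if $\|v\|\le1/2$;*

(iii) *$\log Ee^{-X_+}\le-1/100$ if $\|v\|\ge1/2$.*

PROOF. For (i) we argue as in [4]. Strong convexity gives

$$\tfrac12[\Phi(z_1)-v'z_1]+\tfrac12[\Phi(z_2)+v'z_2]\ge\Phi\Big(\frac{z_1+z_2}2\Big)-\frac{|v|^2}{2\beta}.$$

By the Prékopa–Leindler inequality, $Ee^X\,Ee^{-X}\le e^{|v|^2/\beta}$. Since $Ee^{-X}\ge1$, the first assertion follows. Replacing $v$ by $\lambda v$ in the product inequality and letting $\lambda\to0$ gives the second.

The variable $X$ is log-concave, with mean zero and standard deviation $\|v\|$. If $\|v\|>0$, then by [10], section 5, its density is at most $1/\|v\|$, and

$$P(X\ge0)\ge1/e,\qquad P(|X|>\lambda\|v\|)\le e^{1-\lambda}.$$

The tail bound gives $E|X|^j\le e\,j!\,\|v\|^j$, and summing the exponential series proves (ii). The other two facts give $P(X\ge\|v\|/10)\ge1/4$. Under the hypothesis of (iii), therefore,

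$$Ee^{-X_+}\le1-(1-e^{-1/20})/4\le e^{-1/100}.\qquad∎$$

Let $\bar x$ minimize $F$, and put $\bar K=\bar x+e^{-\ell}(K-\bar x)$. By convexity, $F\le F^*+\varepsilon/4$ on $\bar K$. Writing $\Gamma(x)=F(x)-F^*$, we obtain from (2) with $\omega\le\varepsilon/2$ that

$$\bar g(x)'(z-x)\le\tfrac34\varepsilon-\Gamma(x),\qquad z\in\bar K. \tag{19}$$

We measure progress by

$$\Psi=\log\Big(\frac1{\operatorname{vol}K}\int_Ke^{-\Phi}\Big)+\frac1{\operatorname{vol}\bar K}\int_{\bar K}\Phi. \tag{20}$$

Initially $\Psi\le D/2$. Restricting the first integral to $\bar K$ and applying Jensen's inequality shows that $\Psi\ge-n\ell\ge-D$ at all times.

LEMMA 4. *Let $I$ be the indicator that an iteration accepts its trial point $x$. Conditionally on the past, the change in $\Psi$ satisfies*

$$E\Delta\Psi\le\eta\big[\tfrac34\varepsilon-\Gamma(x)\big]EI+\frac p{50}EI-\frac p{200}. \tag{21}$$

PROOF. Let $a=P(\|g^0\|\le\tau)$, so that $EI=(1-p)a$.

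Suppose first that a tilt is attempted. Write $g=g^0+(g-g^0)$. On acceptance, $\|2\eta g^0\|\le1/2$. Apply the Cauchy–Schwarz inequality, then lemma 3(ii) to $-2\eta g^0$ and lemma 3(i) to $-2\eta(g-g^0)$. The first term of (20) increases by at most

$$12\eta^2\tau^2+2\eta^2|g-g^0|^2/\beta.$$

Since $E|g-g^0|^2\le2\sigma^2$, (18) bounds the expected increase by $13p/\kappa$. Acceptance is independent of $g$, so (19) controls the second term of (20). Thus

$$E(\Delta\Psi\mid\text{tilt attempted})\le a\eta\big[\tfrac34\varepsilon-\Gamma(x)\big]+13p/\kappa. \tag{22}$$

Suppose next that a cut is made. For $z\in\bar K$, the variable $\hat g'(z-x)$ has mean at most $\varepsilon$ and standard deviation at most $\rho R/\sqrt q$. By (18), the second term of (20) increases in expectation by at most $2/\kappa$.

The first term cannot increase. By lemma 3(iii), it falls by at least $1/100$ when $\|\hat g\|\ge\tau/2$. To estimate the probability of this, compare $\hat g$ with an independent slope $g^0$. Lemma 3(i) gives $E\|g^0-\hat g\|^2\le2\sigma^2/\beta$. Therefore

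$$P(\|\hat g\|\ge\tau/2)\ge1-a-P(\|g^0-\hat g\|>\tau/2)\ge1-a-8/\kappa^2,$$

and

$$E(\Delta\Psi\mid\text{cut})\le3/\kappa-(1-a)/100. \tag{23}$$

Average (22) and (23) with weights $1-p$ and $p$. Since $16/\kappa\le1/200$ and $a\le2EI$, we obtain (21). ∎

THEOREM 2. *Under the assumptions of section 1, with prices of tolerance at most $\varepsilon/2$, the procedure satisfies $EF(\hat x)-F^*\le\varepsilon$. Its expected number of samples is $O(s^2+n(1+r)\ell)$.*

PROOF. Let $\nu$ be the number of iterations. Sum (21) over the first $\min(\nu,m)$ iterations. At most $T$ of them accept, and $\Psi$ falls by at most $3D/2$. Using $\eta\varepsilon=p$ and $D\le pT/10$, we find

$$E\sum_{i\le\min(\nu,m)}\Big[\eta I_i\Gamma(x_i)+\frac p{200}\Big]\le\frac{3D}2+\Big(\frac34+\frac1{50}\Big)pT\le pT. \tag{24}$$

Let $m\to\infty$. Then $E\nu\le200T$, so the procedure stops almost surely. By convexity,

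$$E\Gamma(\hat x)\le\frac1TE\sum_{i\le\nu}I_i\Gamma(x_i)\le\frac p\eta=\varepsilon.$$

Given the past, an iteration uses at most $2+pq\le3$ samples on average. The expected total is therefore $O(T)=O(Dq)=O(n\ell q+s^2)$. ∎

Theorems 1 and 2 together give the following.

THEOREM 3. *Let $r$ exceed a sufficiently large absolute constant, and let $V\ge r\varepsilon$.*

(i) *If $s^2\ge nr\ell$, then $N_0$ and $N_1$ are both $\Theta(s^2)$. This holds in particular if $s\ge n\ell$.*

(ii) *If $s\ge r^2$, then $N_1$ is $\Omega(s^2+nr/\log n)$ and $O(s^2+nr\ell)$.*

(iii) *If only the total variance is restricted, so that $r=s$, then $N_0$ is $\Omega(s^2+ns^{2/7}/\log n)$ and $O(s^2+ns\ell)$.*

For example, take $r=s=V/\varepsilon=\sqrt n$. Then $n+s^2=2n$, but $\Omega(n^{8/7}/\log n)$ samples are necessary even with exact prices.

## 4. Discussion

Theorem 2 uses only (2) and the bounds stated after it. It therefore holds for any convex function with unbiased subgradient estimates satisfying those bounds. At sufficiently high accuracy, the number of samples needed for nonsmooth convex minimization is governed by $\sigma R/\varepsilon$ alone. In that range, a reduction in the variance of the prices yields a proportional saving in the worst-case number of samples, and large penalties affect only the logarithm $\ell$ that fixes where the range begins.

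The results have three limitations.

First, we have counted second-stage programs only. The means and covariances in section 3 are taken to be exact. They can be approximated by random walks, as in [2], [10], but we have not analyzed that approximation or tried to make the constants practical.

Second, the lower bounds apply to procedures that see only the cuts from fresh samples. They do not cover a method that inspects the matrices or reuses one $b$ at several trial points.

Third, the bounds need not match outside cases (i) and (ii) of theorem 3. With exact prices and only a bound on total variance, the exponent of $s$ that multiplies $n$ lies between $2/7$ and $1$. We do not know its value.
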